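\documentclass[10pt]{article}
\usepackage{amsfonts,amsthm,amsmath}

\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Calculus-Free Proof of Monotonicity\\ for Iterative Predictive Risk Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we give a short proof of the theorem of Benvenuto and Jin that iterative predictive risk optimization produces a monotone sequence of Tikhonov regularization parameters. The proof adds the two inequalities that express the optimality of two consecutive iterates. It uses no derivatives, no convexity and no implicit function theorem, and it includes minimizers at the end of the search interval, which the original argument does not treat. Moreover, it applies to arbitrary search sets, to randomized trace estimates with fixed probes, and to other spectral regularization methods.
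\end{abstract}

\section{Introduction}

In this work, we consider the choice of the Tikhonov parameter for an ill-conditioned linear system whose data carry noise of unknown variance. A common approach is to compute a regularized solution, update the parameter from it, and repeat. Schemes of this type include the fixed point method of Baz\'an \cite{Bazan}, augmented Tikhonov regularization \cite{JinZou} and the algorithm of Ito, Jin and Takeuchi \cite{IJT}, and monotonicity of the parameter sequence is the usual route to their convergence. Benvenuto and Jin \cite{BJ} introduced such a scheme for their predictive risk optimization (\texttt{PRO}) rule, which minimizes a lower bound of the predictive risk. The scheme, called \texttt{I-PRO}, estimates the signal-to-noise ratio (SNR) from the current residual and then applies the rule. Their convergence theorem \cite[Theorem 1]{BJ} states that the iterates are monotone for every initial value in $[0,s_1^2/2]$, where $s_1$ is the largest singular value of the matrix.

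The proof in \cite{BJ}, which is the only one we know of, rests on three lemmas. The first computes first and second derivatives to show that the objective is convex on $[0,s_1^2/2]$. The second applies the implicit function theorem to the stationarity equation to find how the minimizer moves with the SNR. The third shows that the residual grows with the parameter (see \cite[Lemmas 1, 2 and 4]{BJ}). This argument is confined to the interval of convexity. It also needs the minimizer to be a stationary point, which can fail at the endpoint $s_1^2/2$.

We show that the first two lemmas can be dropped, and that the third can be read off from the formula for the residual. Two consecutive objectives differ by a multiple of one fixed increasing function, so comparing their minimizers gives the theorem directly. The comparison device is classical. It is the basic argument of monotone comparative statics \cite{Topkis,MilgromShannon} (see \cite{Border} for a short account), and the standard way to prove that the Tikhonov residual is monotone. Benvenuto and Jin use it for the latter purpose, and they point out that their objective resembles a Tikhonov functional. Our contribution is to apply the device to the parameter update itself.

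Section \ref{sec:background} recalls the algorithm. Section \ref{sec:Tikh} gives the proof, followed by a supplement on uniqueness and strictness that the proof does not use. An example and some extensions are discussed in Section \ref{sec:disc}, and Section \ref{sec:concl} concludes.

\section{Background and motivation}\label{sec:background}

Let $A\in\mathbb{R}^{n\times m}$ have rank $r\geq1$, positive singular values $s_1\geq\dots\geq s_r$, and corresponding orthonormal left singular vectors $\mathbf{u}_1,\dots,\mathbf{u}_r$. Let $\mathbf{g}\in\mathbb{R}^n$ be the noisy data, and $\mathbf{g}_\perp$ its component orthogonal to the range of $A$. Tikhonov regularization predicts the data by $X_\alpha\mathbf{g}$, where
\begin{equation*}
X_\alpha=A(A^*A+\alpha I)^{-1}A^*=\sum_{i=1}^r\frac{s_i^2}{s_i^2+\alpha}\mathbf{u}_i\mathbf{u}_i^*,
\end{equation*}
and the last expression also defines $X_0$. Thus the squared residual is
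\begin{equation}\label{eq:d}
d(\alpha):=\|X_\alpha\mathbf{g}-\mathbf{g}\|^2
=\sum_{i=1}^r\Big(1-\frac{s_i^2}{s_i^2+\alpha}\Big)^2(\mathbf{g},\mathbf{u}_i)^2+\|\mathbf{g}_\perp\|^2 .
\end{equation}
For exact data of norm $\rho$ and noise of variance $\sigma^2$, the \texttt{PRO} rule minimizes $\rho^2f_1+\sigma^2f_2$. Here $f_1(\alpha)$ is the squared smallest singular value of $I-X_\alpha$, and $f_2(\alpha)$ is the squared Frobenius norm of $X_\alpha$, i.e.,
\begin{equation}\label{eq:f}
f_1(\alpha)=\Big(1-\frac{s_1^2}{s_1^2+\alpha}\Big)^2
\quad\mbox{and}\quad
f_2(\alpha)=\sum_{i=1}^r\Big(\frac{s_i^2}{s_i^2+\alpha}\Big)^2 .
\end{equation}
The \texttt{I-PRO} algorithm substitutes the estimates $\sigma_k^2=d(\alpha_k)/n$ and $\rho_k^2=\|\mathbf{g}\|^2-d(\alpha_k)$. Given a search set $S\subset[0,\infty)$ and an initial value $\alpha_0\geq0$, it computes for $k=0,1,\dots$
\begin{equation}\label{eq:ipro}
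\alpha_{k+1}=\arg\min_{\alpha\in S}T_k(\alpha),\qquad
T_k:=\big(\|\mathbf{g}\|^2-d(\alpha_k)\big)f_1+\frac{d(\alpha_k)}{n}f_2 .
\end{equation}
The indexing is that of \cite[Theorem 1]{BJ}. The initialization printed in \cite[Algorithm 1]{BJ} is the case $\alpha_0=0$, after a shift of the index.

The analysis in \cite{BJ} takes $S=[0,s_1^2/2]$. We allow any set $S$ on which the minima in \eqref{eq:ipro} are attained, for example any nonempty compact set. As in \cite{BJ}, $\arg\min$ is single-valued: the same objective always yields the same point. If there are several minimizers, any fixed rule for choosing one will do.

\section{Tikhonov regularization}\label{sec:Tikh}

\subsection{Monotonicity of the iterative scheme}

The theorem of Benvenuto and Jin is the case $\alpha_0\in S=[0,s_1^2/2]$ of the following result.

\begin{theorem}\label{thm:main}
For any $\alpha_0\geq0$, the sequence $\{\alpha_k\}_{k\geq0}$ defined by \eqref{eq:ipro} is monotone.
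\end{theorem}

\begin{proof}
Each fraction $s_i^2/(s_i^2+\alpha)$ lies in $(0,1]$ and strictly decreases in $\alpha$. Hence, by \eqref{eq:d} and \eqref{eq:f}, $d$ is nondecreasing and $w:=f_1-f_2/n$ is strictly increasing. Moreover,
\begin{equation*}
T_k=\|\mathbf{g}\|^2f_1-d(\alpha_k)\,w .
\end{equation*}
For $k\geq1$, optimality gives $T_{k-1}(\alpha_k)\leq T_{k-1}(\alpha_{k+1})$ and $T_k(\alpha_{k+1})\leq T_k(\alpha_k)$. When these are added, the terms $\|\mathbf{g}\|^2f_1$ cancel, leaving
\begin{equation}\label{eq:key}
\big(d(\alpha_k)-d(\alpha_{k-1})\big)\big(w(\alpha_{k+1})-w(\alpha_k)\big)\geq0 .
\end{equation}
If the first factor is zero, then $T_k=T_{k-1}$, and so $\alpha_{k+1}=\alpha_k$. Otherwise the first factor has the sign of $\alpha_k-\alpha_{k-1}$, while the second has the sign of $\alpha_{k+1}-\alpha_k$. Thus every nonzero increment $\alpha_{k+1}-\alpha_k$ is preceded by a nonzero increment of the same sign, and by induction it has the sign of $\alpha_1-\alpha_0$.
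\end{proof}

\begin{remark}
The ratio $\sigma_k^2/\rho_k^2$ used in \cite{BJ} is defined exactly when $A^*\mathbf{g}\neq0$. In that case $d$ is strictly increasing, so the first factor in \eqref{eq:key} vanishes only if $\alpha_k=\alpha_{k-1}$, at which point \cite[Algorithm 1]{BJ} stops. Hence the computed iterates are monotone even if ties are broken arbitrarily.
\end{remark}

\subsection{The {\tt PRO} function and the limit of the iterates}

The proof of Theorem \ref{thm:main} is complete. The argument in \cite{BJ} also asserts, along the way, that the minimizer is unique and that the iterates move strictly. For completeness, we recover the first assertion and the correct form of the second, again without convexity. Define
\begin{equation*}
H(\alpha)=s_1^2\,\alpha\,\Bigg(\sum_{i=1}^r s_i^4\Big(1+\frac{s_1^2-s_i^2}{s_i^2+\alpha}\Big)^3\Bigg)^{-1}.
\end{equation*}
This is the left-hand side of the stationarity equation \cite[(17)]{BJ}, rearranged to display its monotonicity.

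\begin{proposition}\label{prop:unique}
The function $H$ is a continuous, strictly increasing bijection of $[0,\infty)$. For every $h\geq0$, the function $f_1+hf_2$ has the unique minimizer $H^{-1}(h)$ on $[0,\infty)$, and the unique minimizer $\min\{b,H^{-1}(h)\}$ on any interval $[0,b]$.
\end{proposition}

\begin{proof}
Since $s_i\leq s_1$, the sum in the definition of $H$ is positive, continuous and nonincreasing in $\alpha$. This gives the first assertion. Further,
\begin{equation*}
(f_1+hf_2)'(\alpha)
=\frac{2s_1^2\alpha}{(s_1^2+\alpha)^3}-h\sum_{i=1}^r\frac{2s_i^4}{(s_i^2+\alpha)^3}
=\big(H(\alpha)-h\big)\sum_{i=1}^r\frac{2s_i^4}{(s_i^2+\alpha)^3},
\end{equation*}
which is negative for $\alpha<H^{-1}(h)$ and positive for $\alpha>H^{-1}(h)$.
\end{proof}

In particular, the condition $h\leq(27r)^{-1}$ in \cite[Proposition 1(ii)]{BJ} is not needed for the existence and uniqueness of a global minimizer.

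\begin{proposition}\label{prop:limit}
Let $A^*\mathbf{g}\neq0$ and $S=[0,b]$ with $0<b<\infty$. Then the minimizers in \eqref{eq:ipro} are unique, and $\{\alpha_k\}$ converges to a fixed point of the update. If $\alpha_{k-1}\neq\alpha_k$, then either $\alpha_k\neq\alpha_{k+1}$ or $\alpha_k=\alpha_{k+1}=b$.
\end{proposition}

\begin{proof}
Some coefficient $(\mathbf{g},\mathbf{u}_i)$ is nonzero. By \eqref{eq:d}, $d$ is therefore continuous, strictly increasing and smaller than $\|\mathbf{g}\|^2$, so
\begin{equation*}
h(\alpha):=\frac{d(\alpha)}{n(\|\mathbf{g}\|^2-d(\alpha))}
\end{equation*}
is nonnegative, continuous and strictly increasing. By Proposition \ref{prop:unique}, the only minimizer of $T_k$ on $S$ is
\begin{equation*}
\alpha_{k+1}=\min\{b,H^{-1}(h(\alpha_k))\}.
\end{equation*}
The sequence is bounded and monotone, and its limit is a fixed point by continuity. The last assertion holds because $H^{-1}\circ h$ is injective.
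\end{proof}

\section{Example and discussions}\label{sec:disc}

\subsection{The role of the endpoint}

Take $A=(1,0)^T$ and $\mathbf{g}=(1,2)^T$, so that $n=2$ and $r=s_1=1$. Then $H(\alpha)=\alpha$ and
\begin{equation*}
h(\alpha)=\frac{4+8\alpha+5\alpha^2}{2+4\alpha}=\alpha+1+\frac{2+2\alpha+\alpha^2}{2+4\alpha}>\alpha+1 .
\end{equation*}
On $S=[0,1/2]$, the initial value $\alpha_0=0$ gives $\alpha_1=\alpha_2=1/2$, although $h(\alpha_0)<h(\alpha_1)$. The point $1/2$ is stationary for neither $T_0$ nor $T_1$. Thus the strict inequalities in \cite[Lemma 2]{BJ} and in the proof of \cite[Theorem 1]{BJ} can fail at the endpoint. The statement of that theorem is unaffected, provided monotonicity is understood in the usual weak sense.

On $S=[0,\infty)$, Proposition \ref{prop:unique} shows that the iteration is well defined whenever $A^*\mathbf{g}\neq0$, and Theorem \ref{thm:main} shows that it is monotone. In this example, however, $\alpha_{k+1}=h(\alpha_k)>\alpha_k+1$. Hence the bound $b<\infty$ cannot be dropped from the convergence statement in Proposition \ref{prop:limit}.

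\subsection{Large-scale implementation and other methods}

The proof of Theorem \ref{thm:main} uses only that $d$ is nondecreasing and $w$ is strictly increasing. It therefore covers the following variants.
\begin{itemize}
\item[(i)] \emph{Grids.} The experiments in \cite{BJ} use logarithmic grids, on which no stationarity equation is available. If $S$ has $N$ points, monotonicity forces two consecutive terms among $\alpha_1,\dots,\alpha_{N+1}$ to agree, and so $\alpha_k=\alpha_N$ for all $k\geq N$.

\item[(ii)] \emph{Randomized traces.} The SVD-free implementation in \cite{BJ} replaces $f_2(\alpha)$ by a positive multiple of $\sum_j\|X_\alpha\mathbf{z}_j\|^2$. If the probes $\mathbf{z}_j$ are drawn once and then kept fixed, this function is nonincreasing. Since $f_1$ is strictly increasing, so is $w$, and the iterates are monotone for every draw.

\item[(iii)] \emph{Spectral filters.} Let $\alpha_0\in S$ and $X_\alpha=\sum_{i=1}^r\varphi_i(\alpha)\mathbf{u}_i\mathbf{u}_i^*$, where the functions $\varphi_i:S\to[0,1]$ are nonincreasing and distinct parameters give distinct matrices. Then $d$ and $f_1=(1-\max_i\varphi_i)^2$ are nondecreasing, and $f_2=\sum_i\varphi_i^2$ is strictly decreasing, so the iterates are again monotone. With $\alpha=1/j$ and $j$ ranging over a finite set, this includes truncated SVD with $j\leq r$ terms, and $j$ Landweber steps from zero with a step size in $(0,s_1^{-2})$.
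\end{itemize}

\section{Conclusion}\label{sec:concl}

In this work, we have derived the monotonicity of the \texttt{I-PRO} iterates from the single inequality \eqref{eq:key}. The argument replaces the differential analysis of \cite{BJ}, includes endpoint minimizers, and carries over to grids, randomized trace estimates and other spectral methods. It concerns the iteration for fixed data, and does not address the accuracy of the limiting parameter as the noise level tends to zero.

\end{document}
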